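\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vmin}{v^{\mathrm{min}}}
\newcommand{\vmax}{v^{\mathrm{max}}}
\newcommand{\pp}{\mathrm{pp}}

\title{Stable and Secure Load Flow in Bipolar DC Networks with Proportional Conductors: An Exact Convex Test for Pole-to-Neutral Devices at Small Unbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a bipolar DC network with constant-power devices has a stable load-flow solution within given voltage, unbalance and current limits. The network is radial or meshed, its neutral is grounded only at the slack bus, and all lines have the same ratio of neutral to pole resistance. For pole-to-neutral loads and generators, any voltage band, and an unbalance limit below a threshold, we prove that there is at most one such solution, and that it exists if and only if one convex program of polynomial size is feasible. The threshold is positive and depends only on the band and the resistance ratio; we do not compute its value. With loads only, uniqueness and a convex characterization hold for any unbalance and any type of connection. With both generators and pole-to-pole loads, the existence question is NP-hard on radial networks, for every band and every unbalance limit.
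\end{abstract}

\section{Introduction}
The operator of a DC distribution network needs to know whether given power injections lead to a secure electrical state, and whether that state is unambiguous. For unipolar networks, Chen and Wang \cite{ChenWang} gave a convex program whose optimizers are secure load-flow solutions under a mild condition on the voltage band, and a sufficient condition for uniqueness. It is also known that a solvable unipolar network has exactly one semi-stable solution, and that solvability has a convex characterization \cite{Jeeninga}; see also \cite{Matveev,Taheri}, and \cite{DMS} for radial AC networks. This theory rests on the non-positive off-diagonal entries of the load-flow Jacobian.

Many DC distribution networks are bipolar. Their two poles share a resistive neutral conductor, so a load on one pole raises the voltage of the other, and the sign structure is lost. Iterative solvers are available \cite{Medina,Sepulveda}. Contraction arguments of the kind used for multiphase networks give sufficient conditions \cite{Bernstein}, and the energy method of \cite{DLC} finds the solutions that lie in a convex set on which the energy is convex. To our knowledge, no exact convex test is known for bipolar networks with generation.

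Here we give one, for networks with a common ratio of neutral to pole resistance. It requires pole-to-neutral devices and a small voltage unbalance, where ``small'' does not depend on the size, topology, conductances or injections of the network (Theorem~\ref{thm:1}). The Jacobian may be singular inside the security region. Without generators, neither requirement is needed (Theorem~\ref{thm:2}). With generators, neither can be dropped (Theorems~\ref{thm:3} and~\ref{thm:4}).

The main step is an inequality for a single line, which compares two stable states. Testing stability against the difference of two solutions is a classical device for scalar elliptic equations \cite{Dupaigne}. Our program is a relative of the sparse and matrix moment relaxations of \cite{Lasserre,Henrion}, and moment relaxations were applied to power networks in \cite{Molzahn}. Turning a low-degree uniqueness proof into an exact relaxation is an idea from the sum-of-squares literature \cite{Barak}.

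\section{Problem Formulation}
The network is a connected graph with slack bus $0$, $PQ$ buses $1,\dots,N$, and line set $\mathcal L$. As in \cite{ChenWang}, $\mathcal K(n)$ is the set of neighbours of bus $n$. We use the following model.
\begin{itemize}
\item Line $\{n,k\}$ has two pole conductors of resistance $1/g_{nk}>0$ and a neutral conductor of resistance $\rho/g_{nk}$. The ratio $\rho\ge0$ is common to all lines, and $\rho=1$ means three identical conductors. The neutral is grounded only at bus $0$.
\item The vector $u_n=(u_n^+,u_n^-)>0$ holds the voltages from the positive pole to the neutral and from the neutral to the negative pole. We fix $u_0=\one=(1,1)$.
\item The pole-to-neutral power injections are $p_n=(p_n^+,p_n^-)$, and the pole-to-pole injection is $p_n^{\pp}$. Loads have negative injections.
\end{itemize}
Products, quotients and powers of vectors in $\mathbb R^2$ are taken entrywise.

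The three conductor networks are proportional, and the device currents at each bus sum to zero. Hence the three currents of each line sum to zero. By Ohm's law, the pole currents (with the negative pole oriented backwards) are
\[
i_{nk}=g_{nk}A(u_n-u_k),\qquad A=\frac1\kappa\begin{pmatrix}1+\rho&\rho\\ \rho&1+\rho\end{pmatrix},\qquad \kappa=1+2\rho .
\]
The load-flow equations are
\begin{equation}\label{eq:lf}
\sum_{k\in\mathcal K(n)}i_{nk}=\frac{p_n}{u_n}+\frac{p_n^{\pp}}{u_n^++u_n^-}\,\one,\qquad n=1,\dots,N.
\end{equation}
Let $0<\vmin<1<\vmax$ and $\varepsilon>0$, and let $\|i\|=\max\{|i^+|,|i^-|,|i^+-i^-|\}$ be the largest of the three conductor currents. A solution is \emph{secure} if, at all buses and lines,
\begin{equation}\label{eq:sec}
\vmin<u_n^\pm<\vmax,\qquad |u_n^+-u_n^-|<\varepsilon,\qquad \|i_{nk}\|<i_{nk}^{\mathrm{max}} .
\end{equation}

For a quantity $f$ defined at the buses, $\delta f=f_n-f_k$ denotes its difference across a line. The solutions of \eqref{eq:lf} are the critical points of
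\[
E(u)=\frac12\sum_{\mathcal L}g_{nk}\,\delta u^TA\,\delta u-\sum_{n=1}^N\Big(p_n^+\log u_n^++p_n^-\log u_n^-+p_n^{\pp}\log(u_n^++u_n^-)\Big).
\]
We call a solution \emph{stable} if $\nabla^2E(u)\succeq0$. With capacitors between each pole and the neutral, the dynamics are $C\dot u=-\nabla E(u)$, so this says that the linearization has no growing mode. Marginal solutions, such as those at a point of voltage collapse, are included.

Our question is whether a stable secure solution exists for given injections, and whether it is unique.

\section{Main Results}
\subsection{Existence and Uniqueness with Pole-to-Neutral Devices}
Let $B=\{u\in[\vmin,\vmax]^2:|u^+-u^-|\le\varepsilon\}$, and put $B_0=\{\one\}$ and $B_n=B$ for $n\ge1$. For an integer $d\ge5$, let $m(u)$ be the vector of the monomials $(u^+)^{i-2}(u^-)^{j-2}$ with $i,j\ge0$ and $i+j\le d$. It contains $1$, $u^+$ and $u^-$. Let $\mathcal F$ be the space of maps $B\to\mathbb R^2$ whose entries are linear combinations of these monomials.

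The unknowns of the following feasibility problem are a probability measure on $B_n$ for each bus, a probability measure on $B_n\times B_k$ for each line, and a symmetric block matrix $M=(M_{nk})_{0\le n,k\le N}$. We write $\Ex_n$ and $\Ex_{nk}$ for the expectations.
\begin{align}
[\mathbf{P1}]\quad&\text{the means }\Ex_n[u_n]\text{ satisfy \eqref{eq:sec}},\qquad M\succeq0,\notag\\
&M_{nn}=\Ex_n[m(u_n)m(u_n)^T]=\Ex_{nk}[m(u_n)m(u_n)^T],\quad M_{nk}=\Ex_{nk}[m(u_n)m(u_k)^T],\quad k\in\mathcal K(n),\label{eq:a}\\
&\sum_{k\in\mathcal K(n)}\Ex_{nk}\big[f(u_n)^Ti_{nk}\big]=\Ex_n\Big[p_n^T\frac{f(u_n)}{u_n}\Big],\qquad n\ge1,\ f\in\mathcal F,\label{eq:b}\\
&\sum_{\mathcal L}g_{nk}\Ex_{nk}\big[\delta f^TA\,\delta f\big]+\sum_{n=1}^N\Ex_n\Big[p_n^T\frac{f_n(u_n)^2}{u_n^2}\Big]\ge0,\qquad f_1,\dots,f_N\in\mathcal F.\label{eq:c}
\end{align}
In \eqref{eq:c}, $\delta f=f_n(u_n)-f_k(u_k)$ and $f_0=0$.

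For fixed $d$, each measure enters through a bounded number of moments, which range over a fixed compact convex set. Constraints \eqref{eq:a}--\eqref{eq:b} are finitely many linear equations, and \eqref{eq:c} is a linear matrix inequality of size $O(N)$. Thus P1 is a convex program in $O(N^2)$ real variables.

\begin{thm}\label{thm:1}
For every $\rho\ge0$ and $0<\vmin<1<\vmax$, there are $\varepsilon_0>0$ and $d$, depending only on these three numbers, with the following property. Let $\varepsilon\le\varepsilon_0$. Then, for every network and all injections with $p_n^{\pp}=0$ at every bus:
\begin{enumerate}
\item There is at most one stable secure solution.
\item It exists if and only if $\mathrm{P1}$ is feasible. In that case it equals the vector of means of any feasible point.
\item For fixed rational $\rho,\vmin,\vmax,\varepsilon$ and rational network data, this solution, when it exists, can be computed to accuracy $2^{-b}$ in time polynomial in $b$ and the input length.
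\end{enumerate}
\end{thm}

Only the voltage unbalance is required to be small. The injections and currents of the two poles may differ arbitrarily, even in sign. The band may be wide enough to contain unstable solutions and points of voltage collapse.

\begin{rem}
The constants $\varepsilon_0$ and $d$ come from compactness and polynomial approximation on a fixed four-dimensional set. We have not estimated them, and we do not claim that $\varepsilon_0$ covers the unbalance limits used in practice. Part~3 concerns approximation of an existing solution; it does not assert that exact feasibility is decidable in polynomial time.
\end{rem}

\subsection{Networks without Generators}
With loads only, a simpler argument in the spirit of \cite{DLC} applies, and the constants are explicit.

\begin{thm}\label{thm:2}
Assume that $p_n^+,p_n^-,p_n^{\pp}\le0$ for all $n$, and let $\varepsilon$ be arbitrary.
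\begin{enumerate}
\item There is at most one stable solution. If it exists, it is the only optimizer of the convex program
\[
[\mathbf{P2}]\qquad\min_{u>0}\ E(u)\quad\mathrm{subject~to}\quad\nabla^2E(u)\succeq0 .
\]
\item If $\vmin\ge(1+2\rho)/(2+2\rho)$, then every secure solution is stable. For each smaller $\vmin$, there is a one-line network, with loads only, that has two secure solutions.
\end{enumerate}
\end{thm}

For three identical conductors, the familiar unipolar threshold $1/2$ therefore becomes $3/4$.

\subsection{Necessity of the Two Restrictions}
\begin{thm}\label{thm:3}
Fix any rational $\rho\ge0$, $0<\vmin<1<\vmax$ and $\varepsilon>0$. If pole-to-pole loads are allowed in addition to pole-to-neutral loads and generators, then deciding whether a stable secure solution exists is NP-hard, even for radial networks. Moreover, for every even $N$, some such radial network has $2^{N/2}$ stable secure solutions.
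\end{thm}

The reduction is from \textsc{Partition}, so it gives NP-hardness in the ordinary (weak) sense.

\begin{thm}\label{thm:4}
For every $\rho>0$, some network with two $PQ$ buses and only pole-to-neutral devices has two stable solutions. Hence, for a sufficiently wide band, Theorem~\ref{thm:1} is false without a limit on the unbalance.
\end{thm}

\section{Proofs}
\subsection{An Inequality for a Single Line}
We equip $\mathbb R^2$ with the inner product $\ip ab=\frac12a^TAb$ and the associated norm $|\cdot|$.

\begin{lem}\label{lem:line}
There are $\varepsilon_0,c>0$ such that, with $B$ defined by $\varepsilon=\varepsilon_0$, the following holds. There are $\mathbb R^2$-valued functions $\eta,\eta',\zeta,\zeta'$ of $(u,u')\in B\times B$, each a polynomial map divided by $(uu')^2$ and each vanishing when $u=u'$, such that
\begin{equation}\label{eq:node}
\frac{\eta^2}{u^2}+\frac{\eta'^2}{u'^2}=\frac{\zeta}{u}+\frac{\zeta'}{u'},
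\end{equation}
and, with $\delta$ denoting the difference between any two points of $B\times B$,
\begin{equation}\label{eq:line}
|\delta\eta|^2+|\delta\eta'|^2+\ip{\delta u}{\delta\zeta}+\ip{\delta u'}{\delta\zeta'}\le-c\,\big(\delta|u-u'|^2\big)^2 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a quadratic form.}
Put $s=(u+u')/2$ and $x=(u-u')/2$. We say that a function of $(s,x)$ has \emph{order $j$} if it is a combination of the monomials of degree $j$ in $x$, with smooth functions of $(s,x)$ as coefficients. Given $h$ of order $2$ and $z$ of order $3$, define
\[
\eta=x+h,\qquad\eta'=x-h,\qquad\zeta=y-x-z,\qquad\zeta'=y+x+z,
\]
where
\begin{equation}\label{eq:y}
y=s\,\Lambda\Big(\frac xs,\frac hs\Big)-\frac{xz}s,\qquad\Lambda(t,k)=\frac{2(t^2-k)^2}{1-t^2}-k^2 .
\end{equation}
Then $y$ has order $4$. The two sides of \eqref{eq:node} are
\[
2\,\frac{(x^2+h^2)(s^2+x^2)-4sx^2h}{(s^2-x^2)^2}\qquad\text{and}\qquad2\,\frac{x(x+z)+sy}{s^2-x^2},
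\]
so \eqref{eq:y} is equivalent to \eqref{eq:node}.

Join the two points in \eqref{eq:line} by a segment, parametrized affinely by $[0,1]$, and let a dot denote the derivative along it. We have $|\delta\eta|^2\le\int_0^1|\dot\eta|^2$ and $\ip{\delta u}{\delta\zeta}=\int_0^1\ip{\dot u}{\dot\zeta}$, and likewise for the primed terms. Hence the left side of \eqref{eq:line} is at most $2\int_0^1G$, where
\[
G=|\dot h|^2-\ip{\dot x}{\dot z}+\ip{\dot s}{\dot y}.
\]
Write $x=r\hat x$ with $|\hat x|=1$. Because of the orders of $h$, $z$ and $y$, $G$ is a quadratic form in $(r\dot x,r^2\dot s)$ whose coefficients extend continuously to the compact set
\[
\Omega_\varepsilon=\{(s,r,\hat x):r\ge0,\ |\hat x|=1,\ s\pm r\hat x\in B\}.
\]
At $r=0$, only the terms of lowest degree in $x$ contribute. If this form is negative definite throughout $\Omega_\varepsilon$, then $G\le-c'|x|^2|\dot x|^2$ for some $c'>0$. This gives \eqref{eq:line}, since $(\delta|x|^2)^2\le4\int_0^1|x|^2|\dot x|^2$. The sets $\Omega_\varepsilon$ decrease to $\Omega_0$ as $\varepsilon\downarrow0$, so it suffices to obtain negative definiteness on $\Omega_0$.

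\emph{Step 2: choice of $h$ and $z$.}
The vectors $\one$ and $e=\sqrt\kappa\,(1,-1)$ are orthonormal, and $e^2=\kappa\one$. We write $[a_1,a_2]=a_1\one+a_2e$. Let $b^*$ be the adjoint of multiplication by $b$. Explicitly,
\[
ba=[b_1a_1+\kappa b_2a_2,\ b_2a_1+b_1a_2],\qquad b^*a=[b_1a_1+b_2a_2,\ \kappa b_2a_1+b_1a_2].
\]
Let $x=[\alpha,\beta]$, $s=[v,w]$ and $\lambda=4\kappa/(1+\kappa)\in[2,4)$. Define the following functions of $x$:
\begin{gather*}
h_0=[-4\alpha^2-\beta^2,\ 3\alpha\beta],\qquad
z_0=\Big[\frac{25\alpha^3}{1-\alpha^2}+10\alpha\beta^2,\ (9+\lambda)\alpha^2\beta+2(1+\kappa)\beta^3\Big],\\
\gamma=-\tfrac12\partial_k\Lambda(x,h_0),\qquad\chi=\partial_t\Lambda(x,h_0)-z_0,\qquad\phi=x\chi-\Lambda(x,h_0)-2\gamma h_0,\\
q=(28-\lambda)\alpha^2+(2+4\kappa)\beta^2,\qquad f=-\frac{1+\kappa}{6+4\kappa}\,q,\\
h_1=Dh_0\,(x^*e)+\gamma^*e+fe,\qquad z_1=Dz_0\,(x^*e)+\chi^*e+2f\,(Dh_0)^Te .
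\end{gather*}
Here $D$ is the Jacobian matrix in the basis $\one,e$. We take
\[
h=v\,h_0(x/v)+w\,h_1(x/v),\qquad z=v\,z_0(x/v)+w\,z_1(x/v).
\]
For small $\varepsilon$, these functions are smooth near $B\times B$ and have orders $2$ and $3$.

On $\Omega_0$ we have $w=0$. Since $h,z,y$ are homogeneous of degree one, we may assume that $s=\one$. Put $a=\dot s=[a_1,a_2]$. Differentiating \eqref{eq:y} gives $\dot y=\chi\dot x-2\gamma\dot h-x\dot z-\phi a$. Therefore
\begin{equation}\label{eq:G1}
G=|\dot h-\gamma^*a|^2-\ip{\dot x+x^*a}{\dot z-\chi^*a}-T(a,a),
\end{equation}
where $T$ is the symmetric bilinear form with $T(a,a)=|\gamma^*a|^2+\ip{\chi^*a}{x^*a}+\ip a{\phi a}$. In particular,
\begin{equation}\label{eq:T}
T(e,e)=|\gamma|^2+\ip\chi x+\phi_1,\qquad2T(\one,e)=(1+\kappa)(2\gamma_1\gamma_2+\chi_1\beta+\chi_2\alpha+\phi_2).
\end{equation}
In terms of $\tau=\dot x-a_1x+a_2x^*e$, we have
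\begin{align*}
\dot x+x^*a&=\tau+a_1(x+x^*\one),\\
\dot h-\gamma^*a&=Dh_0\,\tau+a_1(h_0-\gamma^*\one)+a_2fe,\\
\dot z-\chi^*a&=Dz_0\,\tau+a_1(z_0-\chi^*\one)+2a_2f\,(Dh_0)^Te .
\end{align*}
The products of $\tau$ and $a_2$ cancel in \eqref{eq:G1}. The terms without $a_2$ follow directly from the definition of $G$, because for $a_2=0$ each of $h,z,y$ has derivative of the form $Dh\,\tau+a_1h$. We obtain
\begin{equation}\label{eq:G2}
G=-\Gamma(\tau)-\big(T(e,e)-f^2\big)a_2^2+a_1DR\,\tau+R\,a_1^2+2C\,a_1a_2,
\end{equation}
where
\begin{align*}
\Gamma(\tau)&=\ip\tau{Dz_0\,\tau}-|Dh_0\,\tau|^2,\\
R&=|h_0|^2+\ip\one{\Lambda(x,h_0)}-\ip{x+x^*\one}{z_0},\\
C&=f\,\ip{h_0-\gamma^*\one-Dh_0\,(x+x^*\one)}{e}-T(\one,e),
\end{align*}
and $x+x^*\one=[2\alpha,(1+\kappa)\beta]$.

A point of $\Omega_0$ has either $r=0$, or $\beta=0$ and $0<|\alpha|<1$. In both cases we show that the last three terms of \eqref{eq:G2} vanish, that $\Gamma$ is positive definite, and that $T(e,e)>f^2$. We use the bound
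\begin{equation}\label{eq:f}
|f|\le q/4\le7\alpha^2+(1+\kappa)\beta^2 .
\end{equation}

\emph{Step 3: the case $r=0$.}
In this step we keep only the terms of lowest degree in $x$, and evaluate them at $x=\hat x\ne0$. Thus $\Lambda=2x^4-4x^2h_0+h_0^2$, $\gamma=2x^2-h_0$, $\chi=8x^3-8xh_0-z_0$ and $\phi=x\chi+h_0^2-2x^4$. Expanding gives
\[
|h_0|^2+\ip\one\Lambda=50\alpha^4+(29+13\kappa)\alpha^2\beta^2+2(1+\kappa)^2\beta^4=\ip{x+x^*\one}{z_0}.
\]
So $R$ vanishes identically, and so does $DR$. Next,
\begin{align*}
\gamma&=[6\alpha^2+(1+2\kappa)\beta^2,\ \alpha\beta],\\
\chi&=[15\alpha^3-2\alpha\beta^2,\ (23-\lambda)\alpha^2\beta+6(1+\kappa)\beta^3],\\
\phi&=[29\alpha^4+(6+20\kappa-\kappa\lambda)\alpha^2\beta^2+(1+6\kappa+4\kappa^2)\beta^4,\ (6-\lambda)\alpha^3\beta-2(1+\kappa)\alpha\beta^3].
\end{align*}
By \eqref{eq:T},
\[
T(e,e)=80\alpha^4+40(1+\kappa)\alpha^2\beta^2+8(1+\kappa)^2\beta^4,\qquad T(\one,e)=(1+\kappa)\alpha\beta\,q .
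\]
Hence $T(e,e)>f^2$ by \eqref{eq:f}. The inner product in $C$ equals $-(6+4\kappa)\alpha\beta$, so $C=0$. Finally, the matrix of $\Gamma$ is
\[
\begin{pmatrix}11\alpha^2+\beta^2&(\lambda-6)\alpha\beta\\(\lambda-6)\alpha\beta&\lambda\alpha^2+(2+6\kappa)\beta^2\end{pmatrix}.
\]
It is positive definite because $(\lambda-6)^2\le16<11(2+6\kappa)$.

\emph{Step 4: the case $\beta=0$, $0<|\alpha|<1$.}
Here $x,h_0,z_0,\gamma,\chi,\Lambda$ are multiples of $\one$, which we treat as scalars. With $\Delta=1-\alpha^2$,
\[
\Lambda=\frac{50\alpha^4}\Delta-16\alpha^4,\qquad\gamma=\frac{10\alpha^2}\Delta-4\alpha^2,\qquad\chi=\frac{15\alpha^3}\Delta+\frac{100\alpha^5}{\Delta^2}.
\]
Thus $R=16\alpha^4+\Lambda-50\alpha^4/\Delta=0$ along $\beta=0$. As functions of $\beta$, $R$ is even and $C$ is odd, so $DR=0$ and $C=0$. The form $\Gamma$ is diagonal, with entries $\frac{d}{d\alpha}(25\alpha^3/\Delta)-64\alpha^2\ge11\alpha^2$ and $\lambda\alpha^2$. Moreover,
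\[
T(e,e)=\gamma^2-2\gamma h_0+2\alpha\chi-\Lambda=\frac{80\alpha^4}\Delta+\frac{300\alpha^6}{\Delta^2}>f^2 .
\]

\emph{Step 5: definiteness.}
We have shown that $G$ is negative semidefinite on $\Omega_0$. Its kernel is given by $\tau=0$ and $a_2=0$, that is, by $(\dot s,\dot x)=a_1(s,x)$. Now add $\theta|x|^2x/v^2$ to $z$, and update $y$ by \eqref{eq:y}. This adds $\theta G_1$ to $G$, for a form $G_1$ that does not depend on $\theta$. By homogeneity, on the kernel,
\[
G_1=-|x|^2\big(|x|^2+\ip\one{x^2}\big)a_1^2\le-(r^2a_1)^2 .
\]
Consider the compact set of unit vectors $(r\dot x,r^2\dot s)$ over $\Omega_0$. On a neighbourhood of the kernel vectors, $G\le0$ and $G_1<0$. Outside it, $G$ is bounded above by a negative constant. Hence $G+\theta G_1$ is negative definite on $\Omega_0$ for some small $\theta>0$, and therefore on $\Omega_{\varepsilon_0}$ for some $\varepsilon_0>0$.

\emph{Step 6: polynomial numerators.}
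Put $W=y/s$ and $\tilde z=z+xW$. Then $\zeta=uW-x-\tilde z$ and $\zeta'=u'W+x+\tilde z$, and \eqref{eq:node} is equivalent to
\begin{equation}\label{eq:W}
W=\frac{2x^4-4sx^2h+(s^2+x^2)h^2}{(uu')^2}-\frac{x\tilde z}{uu'} .
\end{equation}
Replace the smooth coefficients of $h$ (of order $2$) and of $\tilde z$ (of order $3$) by polynomials that are close to them in $C^1(B\times B)$. Define $W$ by \eqref{eq:W}, and then $y=sW$ and $z=\tilde z-xW$. Identity \eqref{eq:node} still holds exactly, and the four functions have the required form. The orders are preserved, so the coefficients of $G$ on $\Omega_{\varepsilon_0}$ change by an arbitrarily small amount. Thus $G$ remains negative definite.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
Take $\varepsilon_0$ and the four functions of Lemma~\ref{lem:line}; they also serve for every smaller $\varepsilon$. Choose $d$ so that all their entries are bilinear forms in $m(u)$ and $m(u')$.

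First, a stable secure solution gives a feasible point of P1, namely the point masses at that solution together with the corresponding rank-one matrix $M$.

Next, take any feasible point. At each bus and on each line, draw two independent samples $u$ and $u'$ from the corresponding measure, and write $\Ex$ for the expectation. We have $\eta(u,u')=F(u)m(u')$, where the columns of $F$ belong to $\mathcal F$. Factor $M=\sum_jc^j(c^j)^T$, and let $c_n^j$ be the block of $c^j$ at bus $n$. Note that $F(\one)c_0^j=0$, since $c_0^j$ is a multiple of $m(\one)$. Apply \eqref{eq:c} with $f_n=Fc_n^j$, sum over $j$, and use \eqref{eq:a}. This gives
\begin{equation}\label{eq:S}
2\sum_{\mathcal L}g_{nk}\Ex|\delta\eta|^2+\sum_{n=1}^N\Ex\Big[p_n^T\frac{\eta_n^2}{u_n^2}\Big]\ge0,
\end{equation}
where $\eta_n=\eta(u_n,u_n')$. Now apply \eqref{eq:b} with $f=\zeta(\cdot,u_n')$ and average over $u_n'$. By \eqref{eq:a}, the bus measure and the line measures give the same average. Since $\zeta$ vanishes at bus $0$, summing over $n$ yields
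\begin{equation}\label{eq:K}
2\sum_{\mathcal L}g_{nk}\Ex\ip{\delta u}{\delta\zeta}=\sum_{n=1}^N\Ex\Big[p_n^T\frac{\zeta_n}{u_n}\Big].
\end{equation}
The same relations hold for $\eta'$, $\zeta'$ and $u'$. We add the two versions of \eqref{eq:S}, and eliminate the injections by \eqref{eq:node} and \eqref{eq:K}. With \eqref{eq:line}, we obtain
\begin{equation}\label{eq:zero}
0\le\sum_{\mathcal L}g_{nk}\Ex\Big[|\delta\eta|^2+|\delta\eta'|^2+\ip{\delta u}{\delta\zeta}+\ip{\delta u'}{\delta\zeta'}\Big]\le-c\sum_{\mathcal L}g_{nk}\Ex\big(\delta|u-u'|^2\big)^2 .
\end{equation}
Hence $\Ex|u_n-u_n'|^2$, which is determined by $M_{nn}$, has the same value at both ends of every line. It is zero at bus $0$, and so it is zero everywhere. All the measures are therefore point masses at the means.

With constant test functions, \eqref{eq:b} now becomes \eqref{eq:lf}, and \eqref{eq:c} becomes $\nabla^2E\succeq0$. So the means form a stable secure solution. If there were two such solutions, the average of their feasible points would be feasible without consisting of point masses. This proves Parts 1 and 2.

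For Part 3, discard the constraints on the means, which were not used in \eqref{eq:zero}. Represent each measure by the expectations of the distinct non-constant monomials that occur in P1. These range over a fixed convex body, which is semialgebraic by Carath\'eodory's theorem and the Tarski--Seidenberg theorem. Membership is therefore decidable in polynomial time. Confine the entries of $M$ to a fixed, sufficiently large interval.

Let $V$ be the largest violation of the linear equations and of the two matrix inequalities, the latter measured by the smallest eigenvalues. The function $V$ is convex, and it vanishes at the point given by the stable secure solution $u^\star$. A convex function can be minimized to accuracy $\nu$ over a convex body, given a membership oracle and inner and outer balls, in time polynomial in the input length and $\log(1/\nu)$ \cite[Sec.~4.3]{GLS}. In this way we approximate a point with $V\le\nu$.

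The midpoint of this point and the one given by $u^\star$ also has $V\le\nu$. For this midpoint, the derivation of \eqref{eq:zero}, with $M+\nu I$ factored in place of $M$, holds up to an error $K\nu$. Here $K$ is polynomial in $N$, $\max g_{nk}$ and $\max|p_n|$. Summing along a path from bus $0$, all its variances are $O\big(N\nu+N\sqrt{K\nu/\min g_{nk}}\big)$. On the other hand, its variance at bus $n$ is at least a quarter of the squared distance from the computed mean to $u_n^\star$. A value of $\log(1/\nu)$ that is polynomial in $b$ and the input length therefore suffices.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
Index all devices by $j$. Let $p_j\le0$ and $u_j$ be the injection and voltage of device $j$, and let $x_j$ be the change of that voltage under a perturbation $x$ with $x_0=0$. Then
\begin{equation}\label{eq:H}
x^T\nabla^2E(u)\,x=\sum_{\mathcal L}g_{nk}\,\delta x^TA\,\delta x+\sum_jp_j\frac{x_j^2}{u_j^2}.
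\end{equation}
This expression is concave in $u$. Hence the feasible set of P2 is convex, and $E$ is convex on it. A stable solution $u$ is a critical point in this set, and so it is an optimizer. If $u+x$ is another optimizer, then $E$ is constant on the segment between them. Its fourth derivative $6\sum_jp_jx_j^4/u_j^4$ vanishes, so $p_jx_j=0$ for all $j$. Its second derivative \eqref{eq:H} also vanishes, so $x=0$. This proves Part 1.

Now let $u$ be a secure solution, and let $L$ be the weighted Laplacian with bus $0$ removed. For $\sigma\in\{+,-\}$, let $\ell^\sigma\ge0$ be the vector of total load currents on pole $\sigma$. By \eqref{eq:lf}, $(L^{-1}\ell^\sigma)_n=(A(\one-u_n))^\sigma$. This is less than $1-\vmin$, since $A$ is a stochastic matrix. The non-negative matrix $L^{-1}\mathrm{diag}(\ell^\sigma)$ thus has spectral radius below $1-\vmin$, and so $\mathrm{diag}(\ell^\sigma)\preceq(1-\vmin)L$.

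For the pole-to-pole loads we use $(x^++x^-)^2/(u^++u^-)\le\sum_\sigma(x^\sigma)^2/u^\sigma$. Together with $A\succeq I/\kappa$, this shows that \eqref{eq:H} is at least
\[
\Big(\frac1\kappa-\frac{1-\vmin}{\vmin}\Big)\sum_\sigma(x^\sigma)^TLx^\sigma,
\]
which is non-negative when $\vmin\ge v_c:=\kappa/(1+\kappa)$.

Finally, on a single line with $g_{01}=1$, the two states $u_1=(v_c\pm t,v_c\mp t)$ have the same injections $p_1^+=p_1^-=(t^2-v_c^2)/\kappa$. If $\vmin<v_c$, both are secure for small $t>0$ and a large current limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
\begin{proof}
First, we build a \emph{cell} with two stable states. It is the path $0$--$1$--$2$. For constants $J,K>0$ and $P$, and a small $\theta>0$, let
\[
g_{01}=\frac12,\quad g_{12}=\frac\kappa{4\theta^2},\quad p_1^\pm=\frac{J\pm K\theta}{2\theta^2},\quad p_2^\pm=\frac{J\mp K\theta}{2\theta^2},\quad p_1^{\pp}=P-\frac J{\theta^2},\quad p_2^{\pp}=-\frac J{\theta^2}.
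\]
Write $u_n^\pm=v_n(1\pm\theta b_n)$, $v_1=v$ and $v_2=v+\theta r$. Up to an additive constant, as $\theta\to0$ the energy converges in $C^2$ on compact sets to
\[
E_0=\frac{(v-1)^2}2-P\log v+\frac{\kappa r^2}4+\frac{v^2(b_1-b_2)^2}4+\frac{J(b_1^2+b_2^2)}2-K(b_1-b_2).
\]
This function is a strictly convex quadratic in $(r,b_1,b_2)$. Its minimum over these variables is
\[
\Phi(v)=\frac{(v-1)^2}2-P\log v-\frac{K^2}{v^2+J}.
\]
So the critical points of $E_0$ correspond to the zeros of
\[
F=v\,\frac{d\Phi}{dv}=v(v-1)+2K^2\psi-P,\qquad\psi=\frac{v^2}{(v^2+J)^2}.
\]
Let primes denote derivatives in $\log v$, and put $t=(v^2-J)/(v^2+J)$. Then $\psi'=-2t\psi$, $\psi''=(6t^2-2)\psi$ and $\psi'''=(16t-24t^3)\psi$. Choose $J$, $K$ and $P$, in this order, so that at $v=1$,
\[
3t^2+3t=1\ \text{ with }\ 0<t<1,\qquad4K^2t\psi=1,\qquad F=0 .
\]
Then $F'=F''=0$ and $F'''=15-12t^2>0$ at $v=1$.

Fix an interval $[1-\omega,1+\omega]\subset(\vmin,\vmax)$ on which $F'''>0$. The function $F$ is negative at its left end and positive at its right end. Increase $K$ slightly and readjust $P$, so that $F=0$ and $F'<0$ at $v=1$. By Rolle's theorem, $F$ now has exactly three zeros in the interval. They are simple and interior, with slopes of signs $+,-,+$. This persists when $J,K,P$ are replaced by nearby rationals.

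Give the two lines the current limits $\omega/2$ and $C_0/\theta$, where $C_0$ is a large constant. A solution that satisfies \eqref{eq:sec} with non-strict inequalities has $|v-1|\le\omega$, and $r$ and $v_1b_1-v_2b_2$ are bounded independently of $\theta$. The equation $\partial E/\partial b_2=0$ reads
\[
Jb_2+K=\tfrac12(1-\theta^2b_2^2)\,v_2(v_1b_1-v_2b_2).
\]
Since $|\theta b_2|<1$, it bounds $b_2$, and hence $b_1$. By the $C^2$ convergence, for a fixed small rational $\theta$ the cell has exactly three such solutions. All three are secure and non-degenerate. Two have a positive definite Hessian, and the third is not stable.

By compactness and the implicit function theorem, the same is true when the voltage at the root of the cell varies in a neighbourhood of $\one$, and the solutions depend smoothly on that voltage. Attaching $N/2$ cells to the slack bus gives $2^{N/2}$ stable secure solutions.

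Next, let positive integers $a_1,\dots,a_l$ with sum $S$ be an instance of \textsc{Partition}. It is NP-complete to decide whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j=\pm1$ \cite{GJ}. At root voltage $\one$, the two stable states of the cell deliver currents $I_0\pm I_1$ to the root. Here $I_1\ne0$, because their values of $v$ differ. The entries of $I_0$ and $I_1$ are fixed algebraic numbers.

Connect a hub bus to the slack bus by a line of conductance $C_1S$, where $C_1$ is a large constant. Give this line a rational current limit between $\|I_1\|/3$ and $\|I_1\|/2$. Give the hub a rational pole-to-neutral injection $p_h$ with $\|p_h+SI_0\|\le\|I_1\|/8$. Attach $l$ cells rooted at the hub, with the conductances, injections and current limits of cell $j$ multiplied by $a_j$. This radial network is constructed in polynomial time.

If the hub line respects its limit, then $u_h=\one+O(1/(C_1S))$. If cell $j$ is in the stable state $\sigma_j$, the hub equation is
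\begin{equation}\label{eq:hub}
C_1S\,A(u_h-\one)=\Big(\sum_j\sigma_ja_j\Big)I_1+\xi(u_h),\qquad\|\xi(u_h)\|\le\frac{\|I_1\|}8+O\Big(\frac1{C_1}\Big)\le\frac{\|I_1\|}4,
\end{equation}
with $\xi$ continuous.

In a stable secure solution, every cell is in one of its two stable states, since its Hessian is a principal submatrix of $\nabla^2E$. Then \eqref{eq:hub} gives $|\sum_j\sigma_ja_j|<1$, so this integer is zero.

Conversely, suppose that $\sum_j\sigma_ja_j=0$. By Brouwer's theorem, \eqref{eq:hub} has a solution whose left side has norm at most $\|I_1\|/4$. The resulting state is secure. The Hessian blocks of the cells are positive definite, and their Schur complement at the hub is $C_1SA+O(S)\succ0$. Hence the state is also stable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:4}}
\begin{proof}
Let $c=\rho/(1+\rho)$. Take the path $0$--$1$--$2$ with $g_{01}=1+\rho$, $g_{12}=(1+\rho)/\theta$, $p_1=(0,-3\theta/16)$ and $p_2=(P,Q)$, where $\theta,P,Q>0$. For fixed $y=u_1^-\in(0,1]$, the energy is strictly convex and coercive in the other three voltages, with $u_1^+$ allowed to range over $\mathbb R$. Let $\Phi(y)$ be its minimum. With $t=u_2^-$ and $J=P/u_2^+$, the minimizer satisfies
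\[
u_1^+=1+c(1-y)+(1-c^2)J>0,\qquad\frac PJ=1+c(1-t)+(1-c^2)(1+\theta)J,\qquad\frac{y-t}\theta=cJ-\frac Qt .
\]
The second equation defines $cJ$ as a continuous increasing function $I(t)$. Choose $P$ so that $I(0)=0.9$, and fix $y_0\in(0,1)$ such that $y_0+I(y_0)<0.95$ for all small $\theta$. We have
\[
\frac{d\Phi}{dy}=y-1+\frac{y-t}\theta+\frac{3\theta}{16y}.
\]
Take $\theta$ small, and then let $Q\to0$. For $y\le4\theta/5$, the third equation gives $t\le10Q$. So at $y=\theta/2$ and $y=4\theta/5$, the derivative tends to $\theta/2-1/8<0$ and $4\theta/5+11/320>0$, respectively. At $y=y_0$ and $y=1$, the third equation gives $t\le y$ for small $Q$. So the derivative is at most $-0.05+3\theta/(16y_0)<0$ at $y_0$, and it is positive at $1$.

Hence $\Phi$ has a local minimum in $(\theta/2,4\theta/5)$ and another in $(y_0,1)$. Each gives a local minimum of $E$, and thus a stable solution.
\end{proof}

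\end{document}
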